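\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1\rangle}

\begin{document}
\title{Instance-optimal robust learning with convex loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

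\begin{abstract}
We consider learning with an arbitrary convex loss over a class of dimension $d$. From minmax Median-Of-Means (MOM) estimators with $K\gtrsim d$ blocks, we build an estimator whose accuracy is governed, at every distribution, by the hardest two-point testing problem around that distribution. For quantile and Huber regression, and for Lipschitz stochastic convex optimization in any norm, its excess risk is, with probability $1-e^{-cK}$, within a constant factor of Le Cam's local two-point lower bound for $c'N$ observations. Only integrability and the existence of an oracle are assumed, no logarithmic factor is lost, and the dataset may contain order $K$ outliers that are independent of the other data. For a general convex loss, the same holds once an event of probability $O(K/N)$ is removed from the risk, and this removal is necessary.

In particular, a local variance condition alone gives the rate $(d+\log(1/\delta))/N$, without Lipschitz, small ball or Rademacher complexity assumptions. Minimizers of the empirical risk or of the minmax MOM criterion can fail in this generality, even for $d=2$. The proofs use Helly's theorem in place of empirical process theory.
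\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with learning problems in which the loss is convex and almost nothing is known about the distribution of the data. The aim is to find one estimator that is as accurate as possible around each distribution, and not only at the worst member of a class defined by moment conditions.

Let $Z=(X,Y)$ have an unknown distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\ell_t(z)\in\R$ be the loss of a parameter $t\in\Theta\subset\R^p$ at $z$. The excess risk of $t$ under a distribution $Q$ is
\[
\cE_Q(t)=\sup_{s\in\Theta}Q(\ell_t-\ell_s).
\]
The statistician observes $Z_1,\dots,Z_N$ and looks for $\hat t$ with small $\cE_P(\hat t)$. Our structural assumption is the following.

\begin{Assumption}\label{ass:conv}
The class $\Theta$ is the union of $M$ nonempty closed convex sets $\Theta_1,\dots,\Theta_M$ of dimension at most $d$. For every $z$, the function $t\mapsto\ell_t(z)$ is convex and lower semicontinuous on each $\Theta_j$.
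\end{Assumption}

We write $D=d+1+\log M$. Here are three situations covered by Assumption~\ref{ass:conv}.
\begin{itemize}
\item \textbf{Linear prediction} with any convex loss over a closed convex subset of $\R^d$. Then $D=d+1$.
\item \textbf{Sparse linear prediction}, where $\Theta$ is the set of $d$-sparse vectors of $\R^p$. Then $D\lesssim d\log(ep/d)$.
\item \textbf{Stochastic convex programs} in $\R^d$, where $\ell_t(z)$ need not depend on $t$ through a real-valued prediction, and need not be smooth, Lipschitz or bounded.
\end{itemize}
The data satisfy a version of the $\cO\cup\cI$ framework of \cite{LL}. The conditions on $P$ only give a meaning to the problem.

\begin{Assumption}\label{ass:data}
There is an unknown partition $\cO\cup\cI$ of $\{1,\dots,N\}$. The inliers $(Z_i)_{i\in\cI}$ are i.i.d.\ with distribution $P$. The family of outliers $(Z_i)_{i\in\cO}$ is independent of the inliers and otherwise arbitrary. Moreover, $\ell_t-\ell_s\in L_1(P)$ for all $s,t\in\Theta$, and there is an oracle $t^*\in\Theta$, that is, a point with $\cE_P(t^*)=0$.
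\end{Assumption}

Our starting point is the work of Chinot, Lecu\'e and Lerasle \cite{CLL} on the minmax MOM estimators of \cite{LL}. They treat losses that are convex and Lipschitz functions of a real-valued prediction. Their Theorem~4 needs neither a Bernstein nor a small ball condition. It bounds the excess risk by a fixed point involving two quantities: the variance of the excess loss near the oracle, and a local Rademacher complexity. The Lipschitz property is used to bring in the second one, through the contraction principle. Two questions follow. How much of this theory is due to convexity alone? And which quantity describes the best possible performance at a given $P$, when the variance may be infinite or far too pessimistic?

We answer both questions for every confidence level $1-\delta$ with $\log(1/\delta)\gtrsim D$. This range starts at the level where \cite{CLL} obtains the parametric rate $d/N$. Take $K\asymp D+|\cO|+\log(1/\delta)$. For the regression losses of \cite{CLL}, we construct an estimator that satisfies, with probability at least $1-\delta$ and up to an arbitrarily small optimization tolerance,
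\begin{equation}\label{eq:intro}
\cE_P(\hat t)\ \lesssim\ \sup_{Q,Q'}\ \inf_{t\in\Theta}\ \max\{\cE_Q(t),\cE_{Q'}(t)\}.
\end{equation}
The supremum is over distributions within squared Hellinger distance $O(K/N)$ of $P$ whose design is dominated by a constant multiple of that of $P$. The right-hand side is Le Cam's lower bound. It applies even to a statistician who is told that the distribution is either $Q$ or $Q'$. The estimator, on the other hand, only knows $K$. Thus learning at confidence $1-e^{-D}$ is no harder than testing two hypotheses, and one procedure achieves this for all distributions at once. For a general convex loss, the same bound holds for the excess risk computed outside an event of probability $O(K/N)$.

Existing results for heavy-tailed learning rest on a uniform control of the loss class. It comes from Rademacher complexities in \cite{LM,LL,CLL,MM}, from Gaussian complexities for the square loss in \cite{BM}, and from the VC dimension in \cite{Dep}. No such control follows from Assumption~\ref{ass:conv}: Feldman \cite{Fel} showed that uniform convergence fails for bounded convex losses in the plane. In stochastic optimization, Zhang et al.\ \cite{Zha} recently obtained sharp dimension-free deviation bounds. These are worst-case bounds over classes defined by Lipschitz and moment constants that the algorithm knows.

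Two-point benchmarks go back to Donoho and Liu \cite{DL} and, in local form, to Cai and Low \cite{CL}. Zhu, Chatterjee, Duchi and Lafferty \cite{ZCDL} introduced them in stochastic convex optimization and gave an adaptive method in dimension one. Dang, Lee, Song and Valiant \cite{DLSV} proved an instance-wise optimality of MOM for the mean of a real random variable. In higher dimension, local optimality is known asymptotically under regularity conditions \cite{DR}, and up to logarithmic factors for smooth and strongly convex risks \cite{JP}. As recalled in \cite{JP}, two points do not describe the expected local risk beyond dimension one. Inequality \eqref{eq:intro} shows that they do describe its high quantiles. To our knowledge, no such result was available for general distributions in dimension $d>1$.

Three ideas in the proofs come from earlier work. The first is that the solution of a convex program is determined by few of its constraints, and therefore generalizes. This is the basis of the scenario approach \cite{CC,CG} and an instance of sample compression \cite{LW}. The second is the pair of forward and backward martingales by which Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ} turn leave-one-out bounds into deviation bounds. The third is to study the law of one observation conditioned on an event about the empirical mean, as in \cite{Csi}. The main new step is a reduction of noisy learning to a feasibility problem, in which minmax MOM estimators serve to estimate the loss of the unknown oracle on each individual block.

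The results have limits. They are statistical: we give no efficient algorithm and do not optimize constants. They depend on $D$, so they do not replace the dimension-free bounds cited above. Finally, unlike \cite{CLL}, we take the inliers identically distributed and the outliers independent of them. We prove that the latter restriction cannot be removed.

Section~\ref{sec:main} defines the estimator and gives the result for general convex losses. Section~\ref{sec:lip} contains \eqref{eq:intro}. Section~\ref{sec:bern} derives rates from a variance condition. Section~\ref{sec:comp} compares the estimator with the empirical risk minimizer (ERM) and with minmax MOM. The theorems are proved in Sections~\ref{app:main} and~\ref{app:other}.

\paragraph*{Notations}
Let $[m]=\{1,\dots,m\}$ and $Qh=\int h\,dQ$. The excess loss is $\cL_t=\ell_t-\ell_{t^*}$, so that $\cE_P(t)=P\cL_t$. The marginal of $X$ under $Q$ is $Q_X$. We set $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and, if $Q=wP$, $\chi^2(Q,P)=P(w-1)^2$. Recall that $H^2\le\chi^2$. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The spaces $\mathcal X,\mathcal Y$ are standard Borel, $\ell$ is jointly measurable, and all selections are made measurably.\footnote{By Assumption~\ref{ass:conv}, the supremum in \eqref{eq:minmax} may be restricted to a countable dense subset of the relative interiors of the $\Theta_j$. The criterion is therefore Borel and has a universally measurable $\eta$-minimizer \cite[Proposition~7.50]{BS}. Sorting the blocks beforehand makes the selection symmetric.}

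\section{Recentered MOM estimators}\label{sec:main}

\subsection{The estimators}

Fix an integer $K\le N/3$ and a tolerance $\eta>0$. The tolerance only ensures that minimizers exist, and can be taken as small as one wishes. After discarding at most half of the data, assume that $N=3Kn$. Split $[N]$ into blocks $B_1,\dots,B_{3K}$ of size $n$, and write $P_Bh=n^{-1}\sum_{i\in B}h(Z_i)$.

For a family $\mathcal B$ of blocks, the minmax MOM estimator $\tilde t(\mathcal B)$ is a minimizer over $\Theta$, up to $\eta$, of
\begin{equation}\label{eq:minmax}
t\longmapsto\sup_{s\in\Theta}\ \mathrm{Med}\big(P_B(\ell_t-\ell_s),\ B\in\mathcal B\big).
\end{equation}
It is selected by a rule that does not depend on the order of the blocks. The \textbf{recentered MOM estimator} $\hat t$ is built in two steps.

\emph{Centering.} For $k\in[K]$, let
\begin{equation}\label{eq:center}
a_k=P_{B_{2K+k}}\ell_{s_k},\qquad\text{where}\quad s_k=\tilde t\,(B_1,\dots,B_{K+k-1},B_{2K+k}).
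\end{equation}

\emph{Minimization.} For $h\ge0$, let
\[
S(h)=\big\{t\in\Theta:\ P_{B_{2K+k}}\ell_t\le a_k+h\ \text{ for at least }3K/4\text{ indices }k\in[K]\big\}.
\]
This is a finite union of closed convex sets, and it is nonempty for large $h$. Define
\begin{equation}\label{eq:est}
\hat h=\min\big\{h\in\{0,\eta,2\eta,\dots\}:S(h)\ne\emptyset\big\},\qquad \hat t\in\operatorname*{argmin}_{t\in S(\hat h)}\|t\|_2 .
\end{equation}

In words, $\hat t$ minimizes the upper quartile of the centered block risks. The construction is motivated as follows. With a general convex loss, a minmax MOM estimator may predict badly on new data. On many of the blocks used to compute it, however, its loss is close to that of the oracle. Since $B_{2K+k}$ is used to compute $s_k$, the number $a_k$ is an estimate of $P_{B_{2K+k}}\ell_{t^*}$. Given the first $2K$ blocks, the constraints defining $S(h)$ are independent and convex, so the point of least norm that satisfies them generalizes.

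\subsection{Theoretical results}

\subsubsection{Setting}

The role of the complexity parameter is played by the sensitivity of the oracle to a small reweighting of $P$.

\begin{Definition}\label{def:mod}
For $\eps>0$, let
\[
\cN(\eps)=\{Q\text{ probability measure}:\ Q\le16P,\ \chi^2(Q,P)\le\eps\},\qquad \omega(\eps)=\sup_{Q\in\cN(\eps)}\cE_Q(t^*).
\]
The \textbf{two-point modulus} of a set $\cQ$ of distributions is
\[
\Delta(\cQ)=\sup_{Q,Q'\in\cQ}\ \inf_{t\in\Theta}\ \max\{\cE_Q(t),\cE_{Q'}(t)\}.
\]
\end{Definition}

The next result, proved in Section~\ref{app:lecam}, says that $\omega$ is a two-point modulus up to a constant, and that two-point moduli are lower bounds. Its second part is Le Cam's classical argument.

\begin{Proposition}\label{prop:lecam}
\emph{(i)} For all $\eps>0$, $\Delta(\cN(\eps))\le\omega(\eps)\le16\,\Delta(\cN(\eps))$.

\emph{(ii)} Let $\eps\le1/4$, let $\cQ\subset\{Q:H^2(P,Q)\le\eps\}$ and let $r<\Delta(\cQ)$. There are $Q_0,Q_1\in\cQ$ such that, for every $m$ and every estimator $\check t$ based on $m$ i.i.d.\ observations,
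\[
\max_{i=0,1}\ Q_i^{\otimes m}\big(\cE_{Q_i}(\check t)>r\big)\ge\tfrac14e^{-6m\eps}.
\]
\end{Proposition}

\subsubsection{Main result}

From now on, $\eps_K=384K/N=128/n$.

\begin{Theorem}\label{th:main}
There is an absolute constant $c_0$ with the following property. Suppose that Assumptions~\ref{ass:conv} and~\ref{ass:data} hold and that $K\ge c_0(D+|\cO|)$. With probability at least $1-e^{-K/10^4}$, the estimator \eqref{eq:est} satisfies both statements below.
\begin{enumerate}
\item[\emph{(i)}] There is $Q\in\cN(\eps_K)$ such that $Q\cL_{\hat t}\le2\omega(\eps_K)+4\eta$. In particular, $\cE_Q(\hat t)\le3\omega(\eps_K)+4\eta$.
\item[\emph{(ii)}] There is a measurable set $E\subset\mathcal Z$, with $P(E)\le\eps_K/4$ and $P(\cdot\mid E^c)\in\cN(\eps_K)$, such that
\[
P\big[\cL_{\hat t}\,\one_{E^c}\big]\le6\omega(\eps_K)+8\eta .
\]
\end{enumerate}
\end{Theorem}

The distribution $Q$ and the set $E$ depend on $\hat t$. The proof is in Section~\ref{app:main}.

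To compare with the lower bound, assume $\eps_K\le1/4$ and take $m\le cN$ in Proposition~\ref{prop:lecam}, with $c$ a small absolute constant. Then $\frac14e^{-6m\eps_K}>e^{-K/10^4}$. So no estimator based on $cN$ clean observations can guarantee an excess risk below $\omega(\eps_K)/16$ throughout $\cN(\eps_K)$ at the confidence level of Theorem~\ref{th:main}, even if it is designed for this neighborhood. This is the local minimax sense in which we speak of instance optimality.

\subsubsection{Some basic examples}

\emph{The condition $K\gtrsim d$ is needed.} Let $\ell_t(z)=\|t-z\|_2^2$ on $\R^d$, and let $P$ be Gaussian with mean $t^*$ and identity covariance. By the Cauchy--Schwarz inequality, the mean of any $Q\in\cN(\eps)$ is within $\sqrt\eps$ of $t^*$. Thus $\omega(\eps)\le\eps$, and statement (i) gives $\|\hat t-t^*\|_2^2\lesssim K/N+\eta$. The minimax rate is $d/N$, so no estimator satisfies (i) with $K\ll d$.

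\emph{The set $E$ is needed.} Consider histograms: $X$ is uniform on the canonical basis of $\R^d$, $Y=\inr{t^*,X}$ and $\ell_t(x,y)=|y-\inr{t,x}|$. Here $\omega\equiv0$. With probability $(1-1/d)^N$, the data carry no information on the first coordinate of $t^*$. Hence no estimator has a bounded excess risk, uniformly in $t^*$, with failure probability below $\frac12(1-1/d)^N$. At confidence $1-e^{-cd}$, any bound on the full excess risk therefore requires $N\gtrsim d^2$. This is the restriction met in \cite[Section~5.1]{CLL} for the localized bases of \cite{Sau}. Theorem~\ref{th:main} applies as soon as $N\gtrsim d$.

\emph{Bounded losses.} If $0\le\ell\le1$, the set $E$ costs at most $\eps_K/4$, and $P\cL_{\hat t}\lesssim\omega(\eps_K)+K/N+\eta$. Also $\omega(\eps)\le\sqrt\eps$. So every bounded convex problem can be learned at the rate $\sqrt{(D+\log(1/\delta))/N}$, without any modulus of continuity.

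\section{Lipschitz losses}\label{sec:lip}

For the regression losses of \cite{CLL}, the contribution of the set $E$ is itself bounded by a two-point modulus. We need the loss to be Lipschitz uniformly in the output, and the Lipschitz bound to be attained, up to a factor $\kappa$, by two outputs that pull in opposite directions.

\begin{Assumption}\label{ass:lip}
There is $\kappa\in(0,1]$ with the following property. For all $s,t\in\Theta$, there are $L_{s,t}\in L_1(P_X)$ and measurable maps $y',y'':\mathcal X\to\mathcal Y$ such that, for all $x$, $y$ and all $v\in\Theta$,
\[
|\ell_t-\ell_s|(x,y)\le L_{s,t}(x),\qquad (\ell_v-\ell_t)(x,y'(x))+(\ell_v-\ell_s)(x,y''(x))\ge\kappa L_{s,t}(x).
\]
\end{Assumption}

Apart from integrability, this is a property of the loss and not of $P$. In the first two examples below, $\ell_t(x,y)=\rho(y-\inr{t,x})$ and $\E\|X\|_2<\infty$.
\begin{itemize}
\item \textbf{Quantile loss}, $\rho(u)=u(\tau-\one_{u\le0})$. Take $L_{s,t}(x)=\max(\tau,1-\tau)|\inr{t-s,x}|$, $y'=\inr{t,x}$ and $y''=\inr{s,x}$. Since $\rho(u)\ge\min(\tau,1-\tau)|u|$, the triangle inequality gives $\kappa=\min(\tau,1-\tau)/\max(\tau,1-\tau)$.
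\item \textbf{Huber loss} with parameter $\lambda$. Take $L_{s,t}(x)=\lambda|\inr{t-s,x}|$, $y'=\inr{t,x}+e\lambda$ and $y''=\inr{s,x}-e\lambda$, where $e\in\{-1,1\}$ is a sign of $\inr{t-s,x}$. Since $\rho(u)\ge\lambda|u|-\lambda^2/2$ and $\rho(\pm\lambda)=\lambda^2/2$, the sum is at least $\lambda|y'-y''|-2\lambda^2=L_{s,t}(x)$. So $\kappa=1$.
\item \textbf{Lipschitz stochastic convex optimization} in any norm $\|\cdot\|$. Here $\ell_t(x,y)=x\,y(t)$, where $y$ ranges over the convex $1$-Lipschitz functions and $x\ge0$ is a random Lipschitz constant with $\E X<\infty$. Take $L_{s,t}(x)=x\|t-s\|$, $y'=\|\cdot-t\|$ and $y''=\|\cdot-s\|$. Again $\kappa=1$.
\end{itemize}
The relevant neighborhood now allows new outputs, but no new inputs:
\[
\cH(\eps)=\{Q:\ H^2(P,Q)\le\eps,\ Q_X\le16P_X\}\ \supset\ \cN(\eps).
\]

\begin{Theorem}\label{th:lip}
Suppose that Assumptions~\ref{ass:conv}, \ref{ass:data} and~\ref{ass:lip} hold and that $K\ge c_0(D+|\cO|)$. With probability at least $1-e^{-K/10^4}$,
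\[
\cE_P(\hat t)\le\frac{226\,\Delta(\cH(\eps_K))+16\eta}{\kappa}.
\]
\end{Theorem}

The proof is in Section~\ref{app:lip}. This is \eqref{eq:intro}, with a constant that depends only on $\kappa$. By Proposition~\ref{prop:lecam}(ii), when $\eps_K\le1/4$, the quantity $\Delta(\cH(\eps_K))$ is a lower bound on $\cH(\eps_K)$ for all estimators based on $cN$ observations, at the same confidence level. The upper and lower bounds thus involve the same excess risk and the same modulus. This holds for every design with a first moment and every distribution of the output, whether or not the model is well specified.

Theorem~\ref{th:lip} contains the excess risk rate of \cite{CLL} for these regression losses on convex classes of dimension $d$. Write $\|t\|_{L_2}^2=\E\inr{t,X}^2$ and let $\rho$ be $L$-Lipschitz. For $Q\in\cH(\eps)$, the Cauchy--Schwarz inequality gives
\[
|Q\cL_t-P\cL_t|\le H(P,Q)\Big(\sqrt{P\cL_t^2}+\sqrt{Q\cL_t^2}\Big)\le5L\sqrt\eps\,\|t-t^*\|_{L_2}.
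\]
Assume the local Bernstein condition $\|t-t^*\|_{L_2}^2\le AP\cL_t$ on the sphere $\|t-t^*\|_{L_2}=5AL\sqrt\eps$. Then $Q\cL_t\ge0$ on this sphere, hence outside it by convexity, and $Q\cL_t\ge-25AL^2\eps$ inside it. Therefore $\Delta(\cH(\eps))\le25AL^2\eps$.

\section{Rates under a variance condition}\label{sec:bern}

We return to general convex losses. For $q\in(1,2]$ and $r>0$, let
\[
\sigma_q(r)=\sup\big\{\|\cL_t-P\cL_t\|_{L_q(P)}:\ t\in\Theta,\ P\cL_t\le r\big\}.
\]

\begin{Theorem}\label{th:bern}
Suppose that Assumptions~\ref{ass:conv} and~\ref{ass:data} hold with $M=1$, and that $K\ge c_0(D+|\cO|)$. Let $q\in(1,2]$ and $r>16\eta$ satisfy
\begin{equation}\label{eq:fixed}
r\ge64\,\sigma_q(r)\Big(\frac{3K}{N}\Big)^{1-1/q}.
\end{equation}
Then $\cE_P(\hat t)\le r$ with probability at least $1-e^{-K/10^4}$.
\end{Theorem}

The proof is in Section~\ref{app:bern}. The estimator does not use $q$ or $\sigma_q$. For $q=2$, condition \eqref{eq:fixed} is, up to constants, the fixed point condition of \cite[Theorem~4]{CLL} with the Rademacher term deleted. The Lipschitz assumption and the real-valued prediction have been dropped as well. If $\operatorname{Var}(\cL_t)\le BP\cL_t$ for all $t$ with $P\cL_t\le r$, where $r=12288\,BK/N$, then \eqref{eq:fixed} holds. For small $\eta$ and a suitable $K$, this gives
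\[
\cE_P(\hat t)\lesssim B\,\frac{d+|\cO|+\log(2/\delta)}{N}\qquad\text{with probability at least }1-\delta .
\]

If this Bernstein condition holds on all of $\Theta$, any $M$ is allowed. Indeed, $|Q\cL_t-P\cL_t|\le(\eps_KBP\cL_t)^{1/2}\le(P\cL_t+B\eps_K)/2$ for $Q\in\cN(\eps_K)$. So $\omega(\eps_K)\le B\eps_K/2$, and Theorem~\ref{th:main}(i) yields $\cE_P(\hat t)\le3B\eps_K+8\eta$. For $d$-sparse vectors, this is the rate $Bd\log(ep/d)/N$, with no further condition on the design.

\section{Comparison with ERM and minmax MOM}\label{sec:comp}

This section gives two negative results. The first shows that the minmax MOM criterion alone does not yield Theorem~\ref{th:main}. The second shows that the outliers cannot be allowed to depend on the inliers.

Both use the same planar configuration. Let $\mathbb D$ be the closed unit disk, and let $u_1,\dots,u_m$ be $m\ge4$ equally spaced points of the circle. Put $\beta=\cos(2\pi/m)$ and
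\[
c_j(x)=\frac{\inr{x,u_j}-\beta}{1-\beta}.
\]
These affine functions satisfy $c_j\le1$ on $\mathbb D$, $c_j(u_j)=1$, $c_j(0)\le0$, and $c_j(u_i)\le0$ for $i\ne j$. The first example is Feldman's \cite{Fel}. We only observe that it also applies to minmax MOM.

\begin{Proposition}\label{prop:feldman}
For every $N$, there are a convex loss on $\mathbb D$ with values in $[0,1]$ and a distribution $P$ with $\ell_{t^*}=0$ such that the following holds, without outliers. With probability at least $1-e^{-N}$, some point with excess risk $1/2$ minimizes the empirical risk, and minimizes \eqref{eq:minmax} for every family of blocks.
\end{Proposition}

\begin{proof}
Take $m=N2^{N+1}$. Let $Z$ be a uniform random subset of $[m]$, and let $\ell_t(Z)=\max\{0,\max_{j\in Z}c_j(t)\}$. Then $t^*=0$ has zero loss, and $\ell_{u_j}(Z)=\one_{j\in Z}$ has mean $1/2$. With probability $1-(1-2^{-N})^m\ge1-e^{-N}$, some $j$ belongs to no $Z_i$. The point $u_j$ then has zero loss on all the data. Both criteria are nonnegative and vanish at $u_j$.
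\end{proof}

In this example $\omega\equiv0$ and the Bernstein condition holds with $B=1$. The recentered estimator has excess risk $O(K/N+\eta)$.

\begin{Proposition}\label{prop:dependent}
Let $d=2b$ with $b\ge4$, and let $N\ge1$. There is a nonnegative convex loss on $\mathbb D^b\subset\R^d$ with the following property. For every estimator $\check t$, there are a distribution $P$ with $\ell_{t^*}=0$ almost surely, a set $\cO$ with $|\cO|\le16N/d$, and outliers that depend on the i.i.d.\ inliers, such that $P(\ell_{\check t}\ge1/2)\ge1/3$ with probability at least $1/4$.
\end{Proposition}

With the same number of independent outliers, Theorem~\ref{th:main}(ii) and Markov's inequality give $P(\ell_{\hat t}\ge1/2)\lesssim d/N+1/d+\eta$. So no estimator satisfies Theorem~\ref{th:main} with dependent outliers.

\begin{proof}
An observation is $z=(i,j,S_1,\dots,S_b)$ with $i\in[b]$, $j\in[m]$ and $S_l\subset[m]$. For $t=(t_1,\dots,t_b)\in\mathbb D^b$, let
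\[
\ell_t(z)=\max\Big\{1-c_j(t_i),\ \max_{l\in[b]}\max_{j'\in S_l}c_{j'}(t_l)\Big\}\ge0 .
\]
Let $\xi\in[m]^b$. Under $P_{0,\xi}$, the index $i$ is uniform, $j=\xi_i$, and each $S_l$ is an independent uniform subset of $[m]\setminus\{\xi_l\}$. For $l\in[b]$, the distribution $P_{l,\xi}$ is defined in the same way, except that $i$ is uniform on $[b]\setminus\{l\}$ and $S_l$ is a uniform subset of $[m]$. It does not depend on $\xi_l$. Under $P_{l,\xi}$, the point with $t_l=0$ and $t_k=u_{\xi_k}$ for $k\ne l$ has zero loss.

In experiment $0$, draw $\xi$ uniformly and then $N$ observations from $P_{0,\xi}$. Experiment $l\in[b]$ runs as follows. Draw $(\xi_k)_{k\ne l}$ uniformly. Put each index in $\cO$ independently with probability $1/b$, and draw the inliers from $P_{l,\xi}$. Let $V$ be the number of elements of $[m]$ that belong to the set $S_l$ of no inlier. Choose $\xi_l$ uniformly among them (arbitrarily if $V=0$), and draw the outliers from $P_{0,\xi}(\cdot\mid i=l)$.

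The joint law of $\xi$ and the data in experiment $0$ has density $2^{|\cI|}V/m$ with respect to their joint law in experiment $l$. In experiment $l$, given $\cI$, the variable $V$ is binomial with parameters $m$ and $2^{-|\cI|}$. So this density tends to $1$ in $L_1$ as $m\to\infty$. Fix $m$ so that the total variation distance is at most $1/8$.

Let $A=\{k\in[b]:c_{\xi_k}(\check t_k)\ge1/2\}$, and let $F_l$ be the event that $l\in A$ or $|A|\le b/2$. On $F_l$, we have $P_{l,\xi}(\ell_{\check t}\ge1/2)\ge1/3$. Indeed, if $l\in A$, a new observation has $\xi_l\in S_l$ with probability $1/2$. If $|A|\le b/2$, it has $i\notin A$ with probability at least $(b/2-1)/(b-1)\ge1/3$.

At least half of the events $F_l$ always occur. So some $F_l$ has probability at least $1/2$ in experiment $0$, hence at least $3/8$ in experiment $l$. By Markov's inequality, $|\cO|>8N/b$ has probability at most $1/8$. It remains to condition on a suitable value of $\cO$ and $(\xi_k)_{k\ne l}$.
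\end{proof}

\section{Conclusion}

With order $D$ blocks, convexity alone turns statements about one parameter into statements about an estimator. What then determines the excess risk is a two-point modulus, which is also a local lower bound. For quantile, Huber and general Lipschitz convex losses, this identifies the local minimax excess risk at every distribution and every confidence level beyond $1-e^{-cD}$, up to constants in the risk and in the sample size. For other convex losses, the lower bound is attained outside an event of probability $O(K/N)$. We leave open the right local benchmark at lower confidence, and the question of which of these guarantees can be reached in polynomial time.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The proof has two parts. The deterministic part shows that $\hat t$ is determined by $2d+2$ of its constraints. The stochastic part shows that such points generalize, and that the numbers $a_k$ are accurate.

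Set $\gamma=1/50$, $\omega=\omega(\eps_K)$ and $r=\omega+\eta$. We may assume $\omega<\infty$. Write
\[
R_k(t)=P_{B_k}\cL_t,\qquad b_k=a_k-P_{B_{2K+k}}\ell_{t^*}=R_{2K+k}(s_k).
\]
The $k$-th constraint in $S(h)$ is then $t\in C_k(h)$, where $C_k(h)=\{t\in\Theta:R_{2K+k}(t)\le b_k+h\}$.

A block is \emph{clean} if it contains no outlier. For $c_0\ge50$, at most $\gamma K$ blocks are not clean. The data in these blocks are independent of the clean blocks, and we condition on them throughout. The clean blocks remain i.i.d.\ with law $P^{\otimes n}$. For fixed $t\in\Theta$ and $u\in\R$, let
\[
\pi(t,u)=P^{\otimes n}\Big(\frac1n\sum_{i=1}^n\cL_t(Z_i)\le u\Big).
\]

\subsection{Deterministic argument}

We use Helly's theorem: if finitely many convex subsets of an affine space of dimension $d$ have empty intersection, then so do some $d+1$ or fewer of them.

\begin{Lemma}\label{lem:helly}
Let $(C_k)_{k\in J}$ be finitely many sets such that each $\Theta_j\cap C_k$ is closed and convex, for a given $j$. For $I\subset J$, put $C_I=\Theta_j\cap\bigcap_{k\in I}C_k$. There is $I\subset J$ with $|I|\le d+1$ such that
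\begin{enumerate}
\item[\emph{(a)}] if $C_J$ is empty, then $C_I$ is empty;
\item[\emph{(b)}] if $C_J$ is not empty, then $C_I$ and $C_J$ have the same point of least Euclidean norm.
\end{enumerate}
\end{Lemma}

\begin{proof}
We may assume $J\ne\emptyset$. Part (a) is Helly's theorem in the affine hull of $\Theta_j$. For (b), let $t_0$ be the point of least norm of $C_J$. The convex sets $\Theta_j\cap C_k\cap\{\|t\|_2<\|t_0\|_2\}$, $k\in J$, have empty intersection. So do those indexed by some $I$ with $|I|\le d+1$. Then $t_0$ has least norm in $C_I$, and a closed convex set has only one such point.
\end{proof}

For $j\in[M]$ and $I\subset[K]$, let $h_{I,j}$ be the least $h\in\{0,\eta,2\eta,\dots\}$ such that $\Theta_j\cap\bigcap_{k\in I}C_k(h)$ is not empty. Let $\hat t_{I,j}$ be the point of least norm of this set for $h=h_{I,j}$.

\begin{Lemma}\label{lem:compress}
There are $j\in[M]$ and $I\subset[K]$ with $|I|\le2d+2$ such that $\hat t=\hat t_{I,j}$.
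\end{Lemma}

\begin{proof}
Choose $j$ with $\hat t\in\Theta_j$, and let $J=\{k:\hat t\in C_k(\hat h)\}$. Since $|J|\ge3K/4$, we have $\Theta_j\cap\bigcap_{k\in J}C_k(h)\subset S(h)$ for every $h$. So $\hat t$ is the point of least norm of $\Theta_j\cap\bigcap_{k\in J}C_k(\hat h)$. Let $I_1\subset J$ be given by Lemma~\ref{lem:helly}(b).

If $\hat h>0$, then $\Theta_j\cap\bigcap_{k\in J}C_k(\hat h-\eta)$ is empty, and we let $I_2\subset J$ be given by Lemma~\ref{lem:helly}(a). If $\hat h=0$, let $I_2=\emptyset$. Put $I=I_1\cup I_2$. The inclusions $I_2\subset I\subset J$ give $h_{I,j}=\hat h$. The inclusions $I_1\subset I\subset J$ then give $\hat t_{I,j}=\hat t$.
\end{proof}

\subsection{Stochastic argument}

The first lemma converts a statement on one block into a statement on a distribution close to $P$.

\begin{Lemma}\label{lem:cond}
If $\pi(t,u)\ge1/8$, there is a probability measure $Q\le8P$ with $\chi^2(Q,P)\le8/n$ and $Q\cL_t\le u$. In particular,
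\begin{equation}\label{eq:pointwise}
\pi(t,-r)<1/8\qquad\text{for every }t\in\Theta .
\end{equation}
\end{Lemma}

\begin{proof}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$. Let $A$ be the event $n^{-1}\sum_i\cL_t(Z_i)\le u$, and let $\alpha=\bP(A)\ge1/8$. By symmetry, all the $Z_i$ have the same law $Q$ given $A$. Hence
\[
Q\cL_t=\E\Big[\frac1n\sum_{i=1}^n\cL_t(Z_i)\,\Big|\,A\Big]\le u .
\]
The density of $Q$ with respect to $P$ is $w(z)=\bP(A\mid Z_1=z)/\alpha\le8$. Let $V=\one_A/\alpha-1$. The variable $w(Z_i)-1=\E[V\mid Z_i]$ is the orthogonal projection of $V$ on the centered square integrable functions of $Z_i$. These $n$ subspaces are mutually orthogonal. By Bessel's inequality, $n\chi^2(Q,P)\le\E V^2=1/\alpha-1\le8$.

If \eqref{eq:pointwise} failed, we would obtain $Q\in\cN(\eps_K)$ with $\cE_Q(t^*)\ge-Q\cL_t\ge r>\omega$, which is impossible.
\end{proof}

The second lemma is the usual sample compression bound.

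\begin{Lemma}\label{lem:union}
Let $u\in\R$, and let $G\subset[3K]$ be a set of $m\ge K$ block indices. For each $j\in[M]$ and $I\subset G$ with $|I|\le2d+2$, let $t_{I,j}\in\Theta$ be a function of the blocks whose index is in $I$ or outside $G$. If $c_0$ is large enough, then with probability at least $1-e^{-\gamma^2K}$, every pair $(I,j)$ with $\pi(t_{I,j},u)\le1/8$ satisfies
\[
\#\{k\in G:\ B_k\text{ is clean and }R_k(t_{I,j})\le u\}\le(1/8+2\gamma)m .
\]
\end{Lemma}

\begin{proof}
Fix $(I,j)$ and condition on the blocks with index in $I$ or outside $G$. For the clean blocks with $k\in G\setminus I$, the events $\{R_k(t_{I,j})\le u\}$ are independent and have probability $\pi(t_{I,j},u)$. If this is at most $1/8$, Hoeffding's inequality shows that more than $(1/8+\gamma)m$ of them occur with probability at most $e^{-2\gamma^2m}$. For $c_0$ large enough, $|I|\le\gamma m$, and the number of pairs $(I,j)$ is at most
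\[
M\Big(\frac{em}{2d+2}\Big)^{2d+2}\le e^{\gamma^2m}.
\]
A union bound concludes the proof.
\end{proof}

Call a real number \emph{low} if it is at most $-r$, and \emph{high} if it is larger than $r+\eta$. Let $\tilde t_m=\tilde t(B_1,\dots,B_m)$. The next lemma describes minmax MOM estimators on their own blocks.

\begin{Lemma}\label{lem:insample}
With probability at least $1-Ke^{-\gamma^2K}$, the following holds for all $m\in\{K+1,\dots,2K\}$. Among the clean blocks $B_k$ with $k\le m$, the proportion for which $R_k(\tilde t_m)$ is low is at most $1/8+3\gamma$, and the proportion for which it is high is at most $1/2+\gamma$.
\end{Lemma}

\begin{proof}
Fix $m$. For $I\subset[m]$, let $t_{I,j}$ be the point of least norm of $\Theta_j\cap\bigcap_{k\in I}\{R_k\le-r\}$, or $t^*$ if this set is empty. We work on the event of Lemma~\ref{lem:union} for $G=[m]$ and $u=-r$. By \eqref{eq:pointwise}, its conclusion applies to all pairs $(I,j)$.

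Let $t\in\Theta_j$, and let $J$ be the set of indices $k\le m$ of clean blocks with $R_k(t)\le-r$. By Lemma~\ref{lem:helly}(b), some $t_{I,j}$ with $|I|\le d+1$ satisfies $R_k(t_{I,j})\le-r$ for all $k\in J$. Therefore
\begin{equation}\label{eq:uniform}
\sup_{t\in\Theta}\#\{k\le m:\ B_k\text{ is clean and }R_k(t)\le-r\}\le(1/8+2\gamma)m .
\end{equation}

Adding the other blocks, every $s\in\Theta$ satisfies $P_{B_k}(\ell_{t^*}-\ell_s)\ge r$ for at most $(1/8+3\gamma)m<m/2$ indices $k\le m$. So the criterion \eqref{eq:minmax} is at most $r$ at $t^*$, hence at most $r+\eta$ at $\tilde t_m$. Taking $s=t^*$ in this criterion, we see that $R_k(\tilde t_m)$ is high for at most $m/2$ indices.

There are at least $(1-\gamma)m$ clean blocks among the first $m$. With \eqref{eq:uniform}, the two proportions are thus at most
\[
\frac{1/8+2\gamma}{1-\gamma}\le\frac18+3\gamma\qquad\text{and}\qquad\frac1{2(1-\gamma)}\le\frac12+\gamma .
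\]
A union bound over $m$ concludes the proof.
\end{proof}

Call $k\in[K]$ \emph{regular} if both $B_{K+k}$ and $B_{2K+k}$ are clean. At most $\gamma K$ indices are not regular.

\begin{Lemma}\label{lem:center}
With probability at least $1-Ke^{-\gamma^2K}-4e^{-\gamma^2K/2}$, the number $b_k$ is low for at most $(1/8+5\gamma)K$ regular indices, and high for at most $(1/2+3\gamma)K$ regular indices.
\end{Lemma}

\begin{proof}
We use the Azuma--Hoeffding inequality: a sum of at most $K$ martingale differences with values in $[-1,1]$ exceeds $\gamma K$ with probability at most $e^{-\gamma^2K/2}$. Let $\phi$ be the indicator of the low numbers, or that of the high numbers. For regular $k$, put
\[
W_k=\phi\big(R_{2K+k}(s_k)\big)=\phi(b_k),\qquad U_k=\phi\big(R_{K+k}(\tilde t_{K+k})\big).
\]
All sums below are over regular indices.

\emph{Forward martingale.} The variable $W_k$ is a function of $(B_1,\dots,B_{K+k-1},B_{2K+k})$, and $U_k$ is the same function of $(B_1,\dots,B_{K+k-1},B_{K+k})$. Let $\mathcal F_k$ be generated by the blocks $B_1,\dots,B_{K+k}$ and $B_{2K+1},\dots,B_{2K+k}$. For regular $k$, the blocks $B_{K+k}$ and $B_{2K+k}$ have the same law and are independent of $\mathcal F_{k-1}$. So $W_k-U_k$ is $\mathcal F_k$-measurable and $\E[W_k-U_k\mid\mathcal F_{k-1}]=0$. With probability at least $1-e^{-\gamma^2K/2}$,
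\begin{equation}\label{eq:forward}
\sum_kW_k\le\sum_kU_k+\gamma K .
\end{equation}

\emph{Backward martingale.} For $K\le m\le2K$, let $\cG_m$ be generated by the unordered collection of the clean blocks of index at most $m$, together with $B_{m+1},\dots,B_{2K}$. Then $\cG_m\subset\cG_{m-1}$. The estimator $\tilde t_m$ is $\cG_m$-measurable, because it does not depend on the order of its blocks. Let $k$ be regular and $m=K+k$. Then $U_k$ is $\cG_{m-1}$-measurable. Given $\cG_m$, the block $B_m$ is uniformly distributed in the unordered collection. So $p_k=\E[U_k\mid\cG_m]$ is the average of $\phi(R_l(\tilde t_m))$ over the clean blocks $B_l$ with $l\le m$. Taken in decreasing order of $k$, the variables $U_k-p_k$ are martingale differences. With probability at least $1-e^{-\gamma^2K/2}$,
\begin{equation}\label{eq:backward}
\sum_kU_k\le\sum_kp_k+\gamma K .
\end{equation}

On the event of Lemma~\ref{lem:insample}, every $p_k$ is at most $1/8+3\gamma$ for the first choice of $\phi$, and at most $1/2+\gamma$ for the second. The result follows from \eqref{eq:forward} and \eqref{eq:backward} for both choices.
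\end{proof}

\subsection{End of the proof of Theorem~\ref{th:main}}

The number $b_k$ depends only on $B_{2K+k}$ and on the first $2K$ blocks. So $\hat t_{I,j}$ depends only on $(B_{2K+k})_{k\in I}$ and on the first $2K$ blocks. Lemma~\ref{lem:union} therefore applies to these points, with $G=\{2K+1,\dots,3K\}$ and $u=2r+2\eta=2\omega+4\eta$. Its event and that of Lemma~\ref{lem:center} hold together with probability at least
\[
1-(K+1)e^{-\gamma^2K}-4e^{-\gamma^2K/2}\ge1-e^{-\gamma^2K/4}=1-e^{-K/10^4},
\]
if $c_0$ is large enough. We work on both events.

\emph{Statement (i).} If $b_k$ is not low, then $R_{2K+k}(t^*)=0<b_k+r$, so $t^*\in C_k(r)$. This holds for at least $(1-1/8-6\gamma)K=0.755K$ indices. Thus $S(r)\ne\emptyset$ and $\hat h\le r+\eta$.

The point $\hat t$ belongs to at least $3K/4$ of the sets $C_k(\hat h)$. Remove the indices that are not regular, and those for which $b_k$ is high. At least $(3/4-1/2-4\gamma)K=0.17K$ indices remain. For each of them, $B_{2K+k}$ is clean and
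\[
R_{2K+k}(\hat t)\le b_k+\hat h\le2r+2\eta=u .
\]
Now $0.17>1/8+2\gamma=0.165$, and $\hat t$ is one of the points $\hat t_{I,j}$ by Lemma~\ref{lem:compress}. So Lemma~\ref{lem:union} forces $\pi(\hat t,u)>1/8$. Lemma~\ref{lem:cond} then gives a probability measure $Q=wP$ with
\[
w\le8,\qquad\nu:=P(w-1)^2\le8/n,\qquad Q\cL_{\hat t}\le2\omega+4\eta .
\]
This proves (i), since $\cE_Q(\hat t)=Q\cL_{\hat t}+\cE_Q(t^*)$.

\emph{Statement (ii).} Let $E=\{w<1/2\}$. Cantelli's inequality gives $P(E)\le\nu/(\nu+1/4)$. Hence
\[
P(E)\le\frac{P(E)}{P(E^c)}\le4\nu\le\frac{\eps_K}4 .
\]
Also $1=Pw\le1/2+8P(E^c)$, so $P(E^c)\ge1/16$. Since $\chi^2(P(\cdot\mid E^c),P)=P(E)/P(E^c)$, we obtain $P(\cdot\mid E^c)\in\cN(\eps_K)$.

The function $w'=w-\frac12\one_{E^c}$ is nonnegative, and its mean $\mu=Pw'$ lies in $[1/2,1]$. Its standard deviation is at most $\sqrt\nu+\frac12\sqrt{P(E)}\le2\sqrt\nu$. So the probability measure $\bar Q=(w'/\mu)P$ satisfies $\bar Q\le16P$ and $\chi^2(\bar Q,P)\le16\nu\le\eps_K$. It follows that $\bar Q\cL_{\hat t}\ge-\omega$, and
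\[
\tfrac12P[\cL_{\hat t}\one_{E^c}]=Q\cL_{\hat t}-\mu\,\bar Q\cL_{\hat t}\le3\omega+4\eta .
\]
This proves (ii).\qed

\section{Proofs of Proposition~\ref{prop:lecam} and Theorems~\ref{th:lip} and~\ref{th:bern}}\label{app:other}

\subsection{Proof of Proposition~\ref{prop:lecam}}\label{app:lecam}

(i) The first inequality follows by taking $t=t^*$ in the definition of $\Delta$. For the second, let $Q\in\cN(\eps)$ and $Q'=(16P-Q)/15$. This is a probability measure with $Q'\le16P$ and $\chi^2(Q',P)=\chi^2(Q,P)/225$. So $Q'\in\cN(\eps)$, and $P=\frac1{16}Q+\frac{15}{16}Q'$. For every $t\in\Theta$,
\begin{align*}
\max\{\cE_Q(t),\cE_{Q'}(t)\}&\ge\tfrac1{16}\cE_Q(t)+\tfrac{15}{16}\cE_{Q'}(t)\\
&=P\cL_t+\tfrac1{16}\cE_Q(t^*)+\tfrac{15}{16}\cE_{Q'}(t^*)\ \ge\ \tfrac1{16}\cE_Q(t^*).
\end{align*}
Take the infimum over $t$ and then the supremum over $Q$.

(ii) Since $r<\Delta(\cQ)$, there are $Q_0,Q_1\in\cQ$ such that the sets $\{\cE_{Q_0}\le r\}$ and $\{\cE_{Q_1}\le r\}$ are disjoint. The sum of the two failure probabilities is therefore at least $\int\min(dQ_0^{\otimes m},dQ_1^{\otimes m})$. By Le Cam's inequality \cite[Lemma~2.3]{Tsy}, this integral is at least $\frac12(\int\sqrt{dQ_0\,dQ_1})^{2m}$. The triangle inequality gives $H^2(Q_0,Q_1)\le4\eps$. So $\int\sqrt{dQ_0\,dQ_1}\ge1-2\eps\ge e^{-3\eps}$, because $\eps\le1/4$.\qed

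\subsection{Proof of Theorem~\ref{th:lip}}\label{app:lip}

Write $\Delta=\Delta(\cH(\eps_K))$ and $\omega=\omega(\eps_K)$. We may assume $\Delta<\infty$. By Proposition~\ref{prop:lecam}(i), $\omega\le16\Delta$. Fix a dataset for which the conclusion of Theorem~\ref{th:main} holds. Let $t=\hat t$, let $E$ be the set in statement (ii), and put
\[
a=P[\cL_t\one_{E^c}]\le6\omega+8\eta,\qquad b=P[\cL_t\one_E].
\]
Since $P(\cdot\mid E^c)\in\cN(\eps_K)$, we have $P[\cL_v\one_{E^c}]\ge-\omega$ for every $v\in\Theta$.

Let $y',y''$ be given by Assumption~\ref{ass:lip} for $t$ and $s=t^*$. Let $Q'$ be the law obtained from $(X,Y)\sim P$ by replacing $Y$ with $y'(X)$ when $(X,Y)\in E$. Define $Q''$ in the same way from $y''$. Both laws have design $P_X$, and their squared Hellinger distance to $P$ is at most $2P(E)\le\eps_K$. So they belong to $\cH(\eps_K)$. For every $v\in\Theta$,
\begin{align*}
\cE_{Q'}(v)+\cE_{Q''}(v)&\ge Q'(\ell_v-\ell_t)+Q''(\ell_v-\ell_{t^*})\\
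&\ge2P[\cL_v\one_{E^c}]-a+\kappa P[L_{t^*,t}(X)\one_E]\ \ge\ -2\omega-a+\kappa b .
\end{align*}
The infimum over $v$ of the left-hand side is at most $2\Delta$. Hence $\kappa b\le2\Delta+2\omega+a$. As $\kappa\le1$,
\[
\cE_P(t)=a+b\le\frac{(1+\kappa)a+2\Delta+2\omega}{\kappa}\le\frac{14\omega+2\Delta+16\eta}{\kappa}\le\frac{226\Delta+16\eta}{\kappa}.
\]
This is the announced bound.\qed

\subsection{Proof of Theorem~\ref{th:bern}}\label{app:bern}

Let $q'=q/(q-1)\ge2$ and let $Q=wP\in\cN(\eps_K)$. Since $|w-1|\le16$, we have $P|w-1|^{q'}\le16^{q'-2}\cdot128/n\le16^{q'}/n$. By H\"older's inequality and \eqref{eq:fixed}, every $t$ with $P\cL_t\le r$ satisfies
\begin{equation}\label{eq:holder}
|Q\cL_t-P\cL_t|=\big|P[(w-1)(\cL_t-P\cL_t)]\big|\le16\,n^{-1/q'}\sigma_q(r)\le r/4 .
\end{equation}

For the other parameters we use the homogeneity argument of \cite{CLL}. Suppose $P\cL_t>r$, and let $t_\lambda=t^*+\lambda(t-t^*)$ for $\lambda\in[0,1]$. For each $z$, the function $\lambda\mapsto\cL_{t_\lambda}(z)$ is convex and lower semicontinuous on $[0,1]$, hence continuous. By convexity, its absolute value is at most $2|\cL_{t_{1/2}}(z)|+|\cL_t(z)|$. By dominated convergence, $\lambda\mapsto P\cL_{t_\lambda}$ is continuous, so $P\cL_{t_\lambda}=r$ for some $\lambda\in(0,1)$. Convexity and \eqref{eq:holder} give
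\begin{equation}\label{eq:outside}
Q\cL_t\ge\lambda^{-1}Q\cL_{t_\lambda}\ge3r/4 .
\end{equation}

By \eqref{eq:holder} and \eqref{eq:outside}, $\omega(\eps_K)\le r/4$. On the event of Theorem~\ref{th:main}, some $Q\in\cN(\eps_K)$ therefore satisfies $Q\cL_{\hat t}\le r/2+4\eta<3r/4$. By \eqref{eq:outside}, this implies $P\cL_{\hat t}\le r$.\qed

\end{document}
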